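\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}
\title{Unbiasedness of Distributed Kalman Filtering using ADMM: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iqbal, Kumar, and S\"arkk\"a (arXiv:2501.13003, January 2025) state that their ADMM-based distributed Kalman filter is asymptotically unbiased for every collectively observable system on a connected undirected network. This statement is false as printed. We give a two-node example in which the bias grows exponentially for every number of sub-iterations. We then replace one local gain by a matrix that each node already computes. For the corrected filter we prove exponential decay of the bias under the original assumptions and step-size bounds, provided that the number of sub-iterations exceeds a system-dependent threshold. Such a threshold cannot be avoided. The same proof covers the original filter when an explicit matrix is Schur stable. The argument consists of a scalar recursion, a matrix inequality, and a limit. Apart from linear algebra, it uses only the existence of the steady-state covariance of the centralized filter.
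\end{abstract}

\section{Introduction}

The Kalman filter \cite{kalman} estimates the state of a linear system from noisy measurements collected in one place. In distributed Kalman filtering (DKF), the measurements are spread over a network, and each node must estimate the whole state by communicating with its neighbors. A basic requirement is that the mean error at every node tend to zero, even if the initial estimates are biased.

Ryu and Back \cite{ryu} treat the correction step as a consensus optimization problem and solve it by dual ascent. Iqbal, Kumar, and S\"arkk\"a \cite{iks} propose a variant of the alternating direction method of multipliers (ADMM) that transmits only primal variables. Their main result, \cite[Theorem~4]{iks}, asserts asymptotic unbiasedness. Its proof builds a composite Lyapunov function over a time window, solves an auxiliary quadratic minimization, and refers to \cite{ryu} for the boundedness and convergence of the covariances. All our statements about \cite{iks} concern the arXiv version of January 2025; later versions were not examined.

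That theorem cannot be proved at its stated strength, because it is false. The ADMM iteration converges to the unweighted average of the local estimates, whereas the optimization problem calls for a weighted average. The contributions of this paper are as follows. The positive results assume collective observability, a connected undirected graph, and the step-size bounds of \cite{iks}.
\begin{itemize}
\item We give a counterexample to \cite[Theorem~4]{iks} that works for every number $L$ of sub-iterations (Theorem~\ref{thm:counter}).
\item We change one gain, at no cost in communication, and give a short proof of unbiasedness for all sufficiently large $L$ (Theorem~\ref{thm:main}). The restriction on $L$ cannot be removed (Remark~\ref{rem:L}).
\item The same proof applies to the unchanged filter under a spectral condition, which holds for identical or sufficiently noisy sensors (Corollary~\ref{cor:orig}).
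\item We prove in a few lines the implication at which the Lyapunov argument of \cite{iks} is aimed: if the correction step solves the optimization problem asymptotically in the mean, the filter is asymptotically unbiased (Proposition~\ref{prop:map}).
\end{itemize}

The closest earlier work on the corrected filter is that of Battilotti, Cacace, and d'Angelo \cite{bcd21,bcd23}. The corrected gain is theirs, as is the observation that the local error matrices then average to the centralized one; see \cite[Eqs.~(8), (22)]{bcd23}. For first-order averaging, with gains frozen at their limits, they prove unbiasedness after enough consensus steps \cite[Theorem~3]{bcd23}. They also bound the number of steps explicitly, which we do not. We treat the ADMM iteration and the time-varying gains together, by passing to a limit whose spectrum can be read off.

The second-order form of the iteration and the step-size bounds come from \cite{iks}. King, Balc\i, and Rajan \cite{king} use that iteration for average consensus in Gaussian process regression. Convergence of local covariances is known for related filters \cite{kt,ryu,yang}. Our proof of it adapts the monotonicity and scaling argument familiar from contraction theorems for Riccati maps \cite{bougerol,gq}.

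\section{Problem Formulation}

A network of $N\ge2$ nodes observes the system
\begin{equation}
x_{t+1}=Fx_t+w_t,\qquad y_{i,t}=H_ix_t+v_{i,t},
\end{equation}
where $x_t\in\mathbb{R}^n$. The noises are zero-mean, white, Gaussian, and mutually uncorrelated, with covariances $Q>0$ and $R_i>0$. Let $H$ be the matrix obtained by stacking the $H_i$, and put
\[
S_i=H_i^\top R_i^{-1}H_i,\qquad S=\sum_{i=1}^N S_i .
\]
The graph has Laplacian $\Lap$, with largest eigenvalue $\lambda_{\max}$. We write $1_N$ for the vector of ones, $J=1_N1_N^\top/N$, and $\rho(\cdot)$ for the spectral radius. An $N\times N$ matrix $W$ acts on an $N$-tuple $z$ of vectors or matrices by $(Wz)_i=\sum_jW_{ij}z_j$.

Node $i$ maintains a posterior estimate $\xi_{i,t}$. Its initial estimate $\xi_{i,0}$ is arbitrary with finite mean, and its initial covariance $P_{i,0|0}>0$ is deterministic. The goal is to show that the bias
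\[
e_{i,t}=\E\{x_t-\xi_{i,t}\}
\]
tends to zero at every node.

\section{Distributed Kalman Filtering}

We keep the two assumptions of \cite{iks}.

\begin{assumption}\label{as:obs}
$(F,H)$ is observable.
\end{assumption}
\begin{assumption}\label{as:graph}
The graph is fixed, undirected, and connected.
\end{assumption}

We import one fact from filtering theory, which is also part of the problem statement in \cite{iks}. If $(F,H)$ is observable and $Q>0$, there is a matrix $P>0$ with
\begin{equation}\label{eq:dare}
P=F\Sigma F^\top+Q,\qquad \Sigma=(P^{-1}+S)^{-1};
\end{equation}
see \cite[Ch.~4]{am}. Since $Q>0$, we can fix $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:gamma}
F\Sigma F^\top=P-Q\le\gamma P .
\end{equation}
This inequality will give both the convergence of the covariances and the stability of the mean.

Each node predicts by
\begin{equation}\label{eq:pred}
\hat x_{i,t}=F\xi_{i,t-1},\qquad P_{i,t|t-1}=FP_{i,t-1|t-1}F^\top+Q .
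\end{equation}
The correction step of \cite{ryu,iks} is designed to compute the network maximum a posteriori (MAP) estimate
\begin{equation}\label{eq:map}
\xi_t^\dagger=\mathcal H_t^{-1}\sum_{i=1}^N b_{i,t},\qquad
\mathcal H_t=S+\frac1N\sum_{i=1}^N P_{i,t|t-1}^{-1},
\end{equation}
where $b_{i,t}=H_i^\top R_i^{-1}y_{i,t}+\frac1N P_{i,t|t-1}^{-1}\hat x_{i,t}$.

\section{The Correction Step using ADMM}

The filter of \cite{iks} uses the gain
\begin{equation}\tag{O}\label{eq:O}
K_{i,t}=N\big(P_{i,t|t-1}^{-1}+NS_i\big)^{-1}.
\end{equation}
Suppressing $t$, its sub-iterations start from $\xi_i^0=\hat x_i$ and $\tilde\lambda_i^0=0$, and read
\begin{align*}
\tilde\lambda_i^{l+1}&=\tilde\lambda_i^{l}+\alpha_\lambda K_i^{-1}(\Lap\xi^l)_i,\\
\xi_i^{l+1}&=K_i\big(b_i-\tilde\lambda_i^{l+1}-\mu K_i^{-1}(\Lap\xi^l)_i\big).
\end{align*}
Put $u_i^l=K_i\tilde\lambda_i^l$. The gain then appears only in $K_{i,t}b_{i,t}$, which equals
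\begin{equation}\label{eq:g}
g_{i,t}=\hat x_{i,t}+K_{i,t}H_i^\top R_i^{-1}(y_{i,t}-H_i\hat x_{i,t}).
\end{equation}
Hence Algorithm~\ref{alg} with gain \eqref{eq:O} is the filter of \cite{iks}. Its update of $\Theta_{i,t}$, the local estimate of $S$, is \cite[Eq.~(27)]{iks} in matrix form.

The \emph{corrected filter} is the same algorithm with the gain of \cite{bcd23} in \eqref{eq:g}, namely
\begin{equation}\tag{C}\label{eq:C}
K_{i,t}=N\big(P_{i,t|t-1}^{-1}+\Theta_{i,t}\big)^{-1}=NP_{i,t|t}.
\end{equation}

\begin{algorithm}[t]
\caption{DKF using ADMM, with gain (O) or (C)}\label{alg}
\begin{algorithmic}[1]
\State $\nu_{i,0}=0$, \ $\Theta_{i,0}=NS_i$.
\For{$t=1,2,\dots$, at every node $i$}
\State Predict by \eqref{eq:pred}.
\State $\nu_{i,t}=\nu_{i,t-1}+\alpha_\nu(\Lap\Theta_{t-1})_i$.
\State $\Theta_{i,t}=NS_i-\nu_{i,t}-\alpha_\nu(\Lap\Theta_{t-1})_i$.
\State $P_{i,t|t}=(P_{i,t|t-1}^{-1}+\Theta_{i,t})^{-1}$.
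\State Compute $g_{i,t}$ by \eqref{eq:g}; set $\xi_i^0=\hat x_{i,t}$, $u_i^0=0$.
\For{$l=0,\dots,L-1$}
\State $u_i^{l+1}=u_i^l+\alpha_\lambda(\Lap\xi^l)_i$.
\State $\xi_i^{l+1}=g_{i,t}-u_i^{l+1}-\mu(\Lap\xi^l)_i$.
\EndFor
\State $\xi_{i,t}=\xi_i^L$.
\EndFor
\end{algorithmic}
\end{algorithm}

Two details are left open in \cite{iks}. The first is the initialization in line~1; Remark~\ref{rem:init} shows that any symmetric $\Theta_{i,0}$ would do. The second is that $\Theta_{i,t}$ can be indefinite at early times. If $P_{i,t|t-1}^{-1}+\Theta_{i,t}$ is not positive definite, we use the positive semidefinite part of $\Theta_{i,t}$ in line~6 and in \eqref{eq:C}. This convention changes no run whose covariances are all positive definite.

The step sizes obey the bounds of \cite[Theorems~1 and~3]{iks}.

\begin{assumption}\label{as:step}
$\alpha_\lambda,\mu,\alpha_\nu>0$, $(\alpha_\lambda+2\mu)\lambda_{\max}<2$, and $3\alpha_\nu\lambda_{\max}<2$.
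\end{assumption}

Lines 4--5 and lines 9--10 are the same iteration, so one lemma handles both.

\begin{lemma}\label{lem:W}
Let Assumption~\ref{as:graph} hold, and let $a,b>0$ satisfy $(a+2b)\lambda_{\max}<2$. Define $W_0=0$, $W_1=I$, and
\begin{equation}\label{eq:W}
W_{l+1}=\big(I-(a+b)\Lap\big)W_l+b\Lap W_{l-1}.
\end{equation}
Then $W_l1_N=1_N$ for $l\ge1$, and $W_l\to J$. The iteration
\[
u^{l+1}=u^l+a\Lap z^l,\qquad z^{l+1}=g-u^{l+1}-b\Lap z^l,
\]
started from $u^0=0$, satisfies
\begin{equation}\label{eq:sol}
z^l=W_{l+1}z^0+W_l(g-z^0).
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{eq:sol} holds for $l=0,1$. Subtracting consecutive updates of $z$ shows that $z^l$ obeys the recursion \eqref{eq:W}, so the formula holds for all $l$.

On an eigenvector of $\Lap$ with eigenvalue $\lambda$, the matrix $W_l$ acts as a scalar $p_l$. If $\lambda=0$, then $p_l=1$ for $l\ge1$. If $\lambda>0$, the characteristic polynomial $\chi(s)=s^2-(1-(a+b)\lambda)s-b\lambda$ satisfies
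\[
\chi(-1)=2-(a+2b)\lambda>0,\quad \chi(0)<0,\quad \chi(1)=a\lambda>0 .
\]
Both roots therefore lie in $(-1,1)$, and $p_l\to0$. Since $\Lap$ is symmetric with kernel spanned by $1_N$, we get $W_l\to J$.
\end{proof}

From now on, $W_l$ refers to $(a,b)=(\alpha_\lambda,\mu)$, and $W_l^\nu$ to $a=b=\alpha_\nu$.

\begin{remark}\label{rem:gap}
By Lemma~\ref{lem:W}, the sub-iterations converge to $\frac1N\sum_ig_{i,t}$. With gain \eqref{eq:O}, however,
\[
\xi_t^\dagger=\Big(\sum_iK_{i,t}^{-1}\Big)^{-1}\sum_iK_{i,t}^{-1}g_{i,t}.
\]
These differ in general, contrary to \cite[Theorem~3]{iks}. The proof given there recovers the error from its projection orthogonal to the consensus subspace, and so loses the consensus component.
\end{remark}

\section{Stability Analysis}

We first prove that the covariances converge, and then that the bias vanishes. The covariance recursion is the same for both gains.

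\begin{theorem}\label{thm:cov}
Under Assumptions~\ref{as:obs}--\ref{as:step}, $P_{i,t|t-1}\to P$ and $P_{i,t|t}\to\Sigma$ for every $i$.
\end{theorem}

\begin{proof}
Fix $i$. By Lemma~\ref{lem:W},
\[
\Theta_{i,t}=\sum_jN(W^\nu_{t+1})_{ij}S_j,
\]
and every coefficient in this sum tends to $1$. Since $S_j\ge0$, there are $\varepsilon_t\in[0,1)$ with $\varepsilon_t\to0$ such that, for large $t$,
\[
(1+\varepsilon_t)^{-1}S\le\Theta_{i,t}\le(1-\varepsilon_t)^{-1}S .
\]
Let $d_t\ge0$ be the least number with
\[
(1-d_t)P\le P_{i,t|t-1}\le(1+d_t)P,
\]
and put $d=\max\{d_t,\varepsilon_t\}$. Then $P_{i,t|t-1}^{-1}+\Theta_{i,t}$ is at least $\Sigma^{-1}/(1+d)$. If $d<1$, it is also at most $\Sigma^{-1}/(1-d)$. Inverting gives
\begin{equation}\label{eq:sandwich}
(1-d)\Sigma\le P_{i,t|t}\le(1+d)\Sigma,
\end{equation}
where the left inequality is trivial for $d\ge1$. By \eqref{eq:dare} and \eqref{eq:gamma},
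\[
\pm(P_{i,t+1|t}-P)=\pm F(P_{i,t|t}-\Sigma)F^\top\le\gamma d\,P .
\]
Thus $d_{t+1}\le\gamma\max\{d_t,\varepsilon_t\}$, which forces $d_t\to0$. The second limit follows from \eqref{eq:sandwich}.
\end{proof}

The gains therefore converge, $K_{i,t}\to K_i$, where $K_i=N\Sigma$ for \eqref{eq:C} and $K_i=N(P^{-1}+NS_i)^{-1}$ for \eqref{eq:O}. The averaged error matrix $A=\frac1N\sum_i(I-K_iS_i)F$ is, respectively,
\begin{equation}\label{eq:A}
A_{\rm C}=\Sigma P^{-1}F,\qquad A_{\rm O}=\frac1N\sum_{i=1}^N(I+NPS_i)^{-1}F .
\end{equation}
By \eqref{eq:gamma} and $P^{-1}\le\Sigma^{-1}$,
\begin{equation}\label{eq:stable}
A_{\rm C}\Sigma A_{\rm C}^\top\le\gamma\,\Sigma P^{-1}\Sigma\le\gamma\Sigma,
\end{equation}
so $\rho(A_{\rm C})\le\sqrt\gamma<1$. Recall also that a matrix with spectral radius below one has norm below one in some induced norm. We can now prove the main result.

\begin{theorem}\label{thm:main}
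Let Assumptions~\ref{as:obs}--\ref{as:step} hold. Suppose that Algorithm~\ref{alg} uses gain \eqref{eq:C}, or that it uses gain \eqref{eq:O} and $\rho(A_{\rm O})<1$. Then there is an $L_0$, independent of the initial data, such that for every $L\ge L_0$ and every node $i$,
\[
\lim_{t\to\infty}\E\{x_t-\xi_{i,t}\}=0 .
\]
The convergence is exponential.
\end{theorem}

\begin{proof}
The gains are deterministic and the noises have mean zero, so
\[
\E\{x_t-\hat x_{i,t}\}=Fe_{i,t-1},\quad
\E\{g_{i,t}-\hat x_{i,t}\}=K_{i,t}S_iFe_{i,t-1}.
\]
By Lemma~\ref{lem:W}, $\xi_t=W_{L+1}\hat x_t+W_L(g_t-\hat x_t)$ and $W_{L+1}1_N=1_N$. The stacked bias therefore satisfies $e_t=M_{t,L}e_{t-1}$, where
\begin{equation}\label{eq:M}
M_{t,L}=W_{L+1}\otimes F-(W_L\otimes I)\diag_i(K_{i,t}S_iF).
\end{equation}
As $t\to\infty$, this matrix tends to a limit $M_L$, obtained by replacing $K_{i,t}$ with $K_i$. As $L\to\infty$, $M_L$ tends to
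\begin{gather*}
M=(1_N\otimes I)\,C,\\
C=\tfrac1N\big[(I-K_1S_1)F\ \ \cdots\ \ (I-K_NS_N)F\big].
\end{gather*}
The product in the other order is $C(1_N\otimes I)=A$. Hence $\rho(M)=\rho(A)<1$, by \eqref{eq:stable} or by hypothesis.

Choose an induced norm and a number $q<1$ with $\|M\|<q$. Choose $L_0$ such that $\|M_L\|<q$ for all $L\ge L_0$. For each such $L$ we have $\|M_{t,L}\|\le q$, and hence $\|e_t\|\le q\|e_{t-1}\|$, for all large $t$.
\end{proof}

This completes the proof for the corrected filter. The rest of the section contains supplements. The first gives two cases in which the original filter needs no change.

\begin{corollary}\label{cor:orig}
Let Assumptions~\ref{as:obs}--\ref{as:step} hold. If all $S_i$ are equal, or if $NS_i\le P^{-1}$ for every $i$, then $\rho(A_{\rm O})<1$. The filter of \cite{iks} is then asymptotically unbiased for all sufficiently large $L$.
\end{corollary}

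\begin{proof}
In the first case $A_{\rm O}=A_{\rm C}$. In the second, put $T_i=NP^{1/2}S_iP^{1/2}$ and $B=\frac1N\sum_i(I+T_i)^{-1}$. Then $0\le T_i\le I$, $B>0$, and $A_{\rm O}=P^{1/2}BP^{-1/2}F$. We have $1+\tau\le3-2/(1+\tau)$ for $\tau\in[0,1]$, and $3-2\beta\le\beta^{-2}$ for $\beta>0$. Therefore
\[
P^{1/2}\Sigma^{-1}P^{1/2}=\frac1N\sum_i(I+T_i)\le3I-2B\le B^{-2}.
\]
Inverting and using \eqref{eq:gamma} gives $A_{\rm O}\Sigma A_{\rm O}^\top\le\gamma P^{1/2}B^2P^{1/2}\le\gamma\Sigma$.
\end{proof}

The proof of \cite[Theorem~4]{iks} seeks to deduce unbiasedness from the decay of the mean optimization error. That implication is true, and it holds for any solver.

\begin{proposition}\label{prop:map}
Let Assumptions~\ref{as:obs}--\ref{as:step} hold. Replace lines 7--12 of Algorithm~\ref{alg} by any rule such that $r_{i,t}=\E\{\xi_t^\dagger-\xi_{i,t}\}\to0$ for every $i$. Then $e_{i,t}\to0$ for every $i$.
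\end{proposition}

\begin{proof}
Taking expectations in \eqref{eq:map} gives
\[
e_{i,t}=\frac1N\sum_j\mathcal H_t^{-1}P_{j,t|t-1}^{-1}Fe_{j,t-1}+r_{i,t}.
\]
By Theorem~\ref{thm:cov}, the matrix of this recursion tends to $J\otimes A_{\rm C}$, whose spectral radius is below one. In a suitable norm, $\|e_t\|\le q\|e_{t-1}\|+\|r_t\|$ for some $q<1$ and all large $t$. Hence $e_t\to0$.
\end{proof}

\begin{remark}\label{rem:init}
The results of this section hold for arbitrary symmetric $\Theta_{i,0}$. Only the proof of Theorem~\ref{thm:cov} needs an addition. Lemma~\ref{lem:W} still gives $\Theta_{i,t}\to S$, and the positive semidefinite part has the same limit. Fix $i$, let $\Theta_t$ be the matrix actually used in line~6, and put $Y_t=P_{i,t|t}^{-1}\ge\Theta_t$. Completing the square gives
\[
z^\top P_{i,t|t-1}^{-1}z=\min_x\big\{x^\top Y_{t-1}x+\|z-Fx\|_{Q^{-1}}^2\big\}.
\]
Apply this $n$ times. For every $z_n$ we obtain $z_0,\dots,z_{n-1}$ with
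\[
z_n^\top Y_{t+n}z_n\ge\sum_{k=0}^nz_k^\top\Theta_{t+k}z_k+\sum_{k=1}^n\|z_k-Fz_{k-1}\|^2_{Q^{-1}} .
\]
As a quadratic form in $(z_0,\dots,z_n)$, the right side converges to a limit that is positive definite by observability. Hence $Y_t\ge cI$ for some $c>0$ and all large $t$. Replacing $\Theta_t$ by $S$ thus changes $P_{i,t|t}$ by $o(1)$. The proof of Theorem~\ref{thm:cov}, with $\varepsilon_t=0$, now gives $d_{t+1}\le\gamma d_t+o(1)$, and both limits follow.
\end{remark}

\section{Counterexamples}

We now show that the restrictions in Theorem~\ref{thm:main} cannot simply be dropped. Take two nodes joined by an edge, so that $\lambda_{\max}=2$. We use the step sizes of the simulation in \cite{iks},
\[
\alpha_\lambda=0.1,\qquad \mu=0.001,\qquad \alpha_\nu=0.04,
\]
which satisfy Assumption~\ref{as:step}. For $l\ge1$, the matrix $W_l$ preserves the sum of the two nodes' values and multiplies their difference by $p_l$, where
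\begin{equation}\label{eq:p}
p_0=0,\quad p_1=1,\quad p_{l+1}=0.798\,p_l+0.002\,p_{l-1}.
\end{equation}
By induction, $0<0.798\,p_l\le p_{l+1}<p_l$ for $l\ge1$. The corresponding scalars for $W_l^\nu$ obey $p^\nu_{l+1}=0.84\,p^\nu_l+0.08\,p^\nu_{l-1}$ and lie in $[0,1]$. So $W_l^\nu$ has nonnegative entries, $\Theta_{i,t}\ge0$, and the convention for line~6 is never invoked.

\begin{theorem}\label{thm:counter}
On this network, let
\[
F=4I_2,\quad Q=I_2,\quad H_1=[1\ \ 0],\quad H_2=[0\ \ 1],
\]
and $R_1=R_2=1$. Start from $\E\{x_0\}=[1\ \ 1]^\top$, $\xi_{i,0}=0$, and $P_{i,0|0}=I_2$. Then Assumptions~\ref{as:obs}--\ref{as:step} hold, but with gain \eqref{eq:O}, for every $L\ge1$ and every $t$, the first coordinate of $\E\{x_t-\xi_{2,t}\}$ is at least $2^t$. In particular, \cite[Theorem~4]{iks} is false.
\end{theorem}

\begin{proof}
Observability holds because $H=I_2$. All covariances and gains are diagonal, so the two coordinates decouple. In the first coordinate, $K_{2,t}S_2$ is zero and $K_{1,t}S_1$ equals
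\[
k_t=\frac{2\pi_t}{1+2\pi_t}\in(0,1),\qquad \pi_t=(P_{1,t|t-1})_{11}.
\]
Let $\sigma_t$ and $\delta_t$ be the first coordinates of $e_{2,t}+e_{1,t}$ and $e_{2,t}-e_{1,t}$. Then \eqref{eq:M} reads
\[
\begin{bmatrix}\sigma_t\\ \delta_t\end{bmatrix}=
\begin{bmatrix}4-2k_t&2k_t\\ 2k_tp_L&4p_{L+1}-2k_tp_L\end{bmatrix}
\begin{bmatrix}\sigma_{t-1}\\ \delta_{t-1}\end{bmatrix}.
\]
All four entries are nonnegative, since $p_{L+1}\ge p_L/2>0$, and the first entry exceeds $2$. From $\sigma_0=2$ and $\delta_0=0$ we obtain $\delta_t\ge0$ and $\sigma_t\ge2^{t+1}$. The bias in question is $(\sigma_t+\delta_t)/2\ge2^t$.
\end{proof}

The cause is visible in the matrix above. Node~1 can at best remove its own error in the first coordinate. Unweighted averaging then halves the total error, while the dynamics multiply it by four.

\begin{remark}\label{rem:L}
For either gain, no fixed $L$ works for all systems. On the same network take $n=1$, $F=f$, and $H_i=R_i=Q=1$. Then $\Theta_{i,t}=NS_i=2$ for all $t$, so \eqref{eq:O} and \eqref{eq:C} coincide. Start from $P_{i,0|0}=\Sigma$. Then $K_{i,t}S_i=k=2P/(1+2P)$ for all $i$ and $t$, and \eqref{eq:M} gives
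\[
e_{2,t}-e_{1,t}=f\,(p_{L+1}-kp_L)\,(e_{2,t-1}-e_{1,t-1}).
\]
From $P\ge1$ we get $\Sigma\ge1/3$ and $P\ge f^2/3$, so $k\to1$ as $f\to\infty$. Since $p_{L+1}\ne p_L$, the multiplier exceeds one in modulus for any given $L$ once $f$ is large. Unequal initial biases then diverge.
\end{remark}

\section{Conclusion}

The unbiasedness theorem of \cite{iks} fails as printed, because its ADMM iteration computes an unweighted average. With the gain $NP_{i,t|t}$, that average reproduces the centralized error dynamics in the limit. Under the original assumptions and step-size bounds, the corrected filter is asymptotically unbiased once the number of sub-iterations is large enough. The original filter has the same property whenever the matrix $A_{\rm O}$ in \eqref{eq:A} is Schur stable.

\end{document}
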